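\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter{\nrm}{\|}{\|}
\DeclarePairedDelimiter{\tri}{\langle}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
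\newcommand{\cW}{\mathcal{W}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\ns}{n^{\star}}

\title{\LARGE Sharp sample complexity for ReLU dynamical systems\\ with a Lyapunov certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors in the exponent, how long a trajectory of $x_{t+1}=\mathrm{relu}(\Ts x_t)+\veps_t$ must be in order to recover $\Ts\in\R^{d\times d}$. For systems with a diagonal Lyapunov certificate $(K,\rho)$, Foster, Rakhlin and Sarkar proved an upper bound of $e^{O(R)}$, where $R=\tr(K)/(1-\rho)$, and left open whether exponential dependence on $1/(1-\rho)$ is needed. The best known lower bound was $e^{\Omega(d)}$. We show that i) exponential dependence on $1/(1-\rho)$ is needed, already in dimension four with bounded weights, and ii) the minimax sample complexity is $e^{\Theta(\sqrt{dR})}$, so the correct exponent is the geometric mean of the two known ones. At small target error we find the exponent for every value of $\tr(K)$ and every $\rho\ge1/2$. In particular, if $\tr(K)$ is fixed and $\rho\to1$, the sample complexity is polynomial in $1/(1-\rho)$, and its degree lies between $\tr(K)/2-1$ and $\tr(K)/2$ in every dimension $d\ge4$. The upper bounds rest on a return estimate for general Lyapunov-stable systems. The lower bounds come from small ReLU circuits that turn noise into outward drift.
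\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the dynamical system
\begin{equation}\label{eq:system}
x_{t+1}=\sigma(\Ts x_t)+\veps_t,\qquad x_0=0,
\end{equation}
where $\sigma(u)=\max\{u,0\}$ acts coordinatewise and the $\veps_t\sim\cN(0,I_d)$ are independent. A learner sees $x_1,\dots,x_{n+1}$ and must estimate $\Ts$. For a class $\cC$ of matrices, let $\ns(\cC,\Delta)$ be the least $n$ for which some estimator satisfies $\nrm{\widehat\Theta-\Ts}_F\le\Delta$ with probability at least $3/4$, for every $\Ts\in\cC$.

\citet{foster} studied this problem for matrices that have a \emph{diagonal certificate}: a diagonal matrix $K\succeq I$ and a number $\rho\in[0,1)$ with
\begin{equation}\label{eq:certificate}
\Theta^\top K\Theta\preceq\rho K .
\end{equation}
They call $R_{K,\rho}=\tr(K)/(1-\rho)$ the \emph{effective radius}. Their Theorem~3 bounds the squared error of the GLMtron algorithm by $e^{8\rho R_{K,\rho}}/n$, up to logarithms and polynomial factors in the system parameters. They leave open whether the exponential dependence on $1/(1-\rho)$ is needed. \citet{jain} later proved that $e^{\Omega(d)}$ samples are necessary. Since $R_{K,\rho}$ can be arbitrarily larger than $d$, two questions remain:
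\begin{itemize}
\item Can a small stability margin make recovery exponentially hard in a fixed dimension?
\item Which function of the certificate governs the sample complexity?
\end{itemize}

\subsection{A four-dimensional example}

The first question has a short answer. Write the state as $x=(y,h,r,z)$, and for $\theta\in[0,1]$ let
\begin{equation}\label{eq:example}
\Theta_\theta\,x=(0,\;y,\;\rho r+h,\;-\theta r).
\end{equation}

\begin{proposition}\label{prop:example}
Let $\rho\in[1/2,1)$. The matrices \eqref{eq:example} have Frobenius norm at most $2$ and share a diagonal certificate $(K,\rho)$. For an absolute constant $c>0$ and all $\Delta\le c$,
\[
\ns\big(\{\Theta_\theta\}_{\theta\in[0,1]},\Delta\big)\ge c\,\Delta^{-2}e^{c/(1-\rho)} .
\]
\end{proposition}

The unit $h$ rectifies the noise $y$, so it has positive mean. The unit $r$ accumulates this mean and settles at a height of order $1/(1-\rho)$. The last unit is then \emph{silent}: it reveals $\theta$ only at the exponentially rare times when $r<0$.

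The certificate in this example has $R_{K,\rho}\asymp(1-\rho)^{-3}$, so the lower bound is only $\exp(cR_{K,\rho}^{1/3})$. Answering the second question requires both better examples and a better upper bound.

\subsection{Contributions}

Write $\gamma=1-\rho$ and $\kappa=\tr(K)/d$, and define
\begin{equation}\label{eq:Phi}
\Phi=\Phi(\kappa,\gamma)=
\begin{cases}
\kappa\log\dfrac{e}{\kappa\gamma}, & \kappa\gamma\le1,\\[8pt]
\dfrac1\gamma\log^2(e\kappa\gamma), & \kappa\gamma\ge1 .
\end{cases}
\end{equation}
We prove that for $d\ge5$, $\rho\ge1/2$ and small $\Delta$, the minimax sample complexity is $\Delta^{-2}e^{\Theta(d\Phi)}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The logarithms in \eqref{eq:Phi} appear in both the upper and the lower bound. We single out two further conclusions.
\begin{itemize}
\item Over systems with effective radius at most $R$, the sample complexity is $\Delta^{-2}e^{\Theta(\sqrt{dR})}$ for every $\Delta$ below an absolute constant, and GLMtron attains it (Corollary~\ref{cor:radius}).
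\item With $\tr(K)$ fixed and $\gamma\to0$, the coefficient of $\Delta^{-2}$ is polynomial in $1/\gamma$, with degree between $\tr(K)/2-1$ and $\tr(K)/2$ (Theorem~\ref{thm:degree}). Thus the trace of the certificate plays the role of a dimension, even for a system with four coordinates.
\end{itemize}

\subsection{Related work}

Stable linear systems with isotropic noise can be identified from polynomially many samples \citep{simchowitz,sarkar}. Linear systems with degenerate noise can require exponentially many \citep{tsiamis}. The noise in \eqref{eq:system} is isotropic, so the difficulty here is caused by the link function.

When the slope of the link is bounded away from zero, polynomial guarantees were proved by \citet{foster}, \citet{sattar}, \citet{jain} and \citet{ziemann}. For the ReLU, the best earlier bounds we know are the two quoted above. \citet{shekhtman}, who study estimation from many trajectories, point out that the exponential factor of \citet{foster} arises from establishing identifiability at every time step. We compare with the ReLU results in more detail at the end of Section~\ref{sec:learning}.

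Several of our tools are borrowed. The idea of hiding a parameter in a unit that is almost never active is due to \citet{jain}. GLMtron is due to \citet{kakade}, and our convergence argument follows its analysis by \citet{foster}. Counting visits over time windows is a form of the small-ball method \citep{mendelson,simchowitz}, and propagating exponentials of quadratic forms through Gaussian noise is familiar from risk-sensitive control \citep{jacobson}. Our wedge construction is motivated by reflected Brownian motion in a wedge \citep{varadhan}. Its analysis combines the Lyapunov method for near-critical random walks \citep{menshikov} with Herbst's argument \citep{aida,ledoux}.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\nrm{x}$ for the Euclidean norm and $\nrm{x}_K^2=x^\top Kx$. Inequalities between vectors hold entrywise. The $\sigma$-algebra generated by $x_0,\dots,x_t$ is $\cF_t$. Throughout, $\gamma=1-\rho$ and $s=\kappa\gamma$. Unless stated otherwise, $\kappa\ge1$ and $\rho\in[1/2,1)$. A certificate with $\rho<1/2$ remains valid with $\rho=1/2$, and this change at most doubles $R_{K,\rho}$.

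\section{Stability, Recurrence, and Excitation}\label{sec:recurrence}

A ReLU unit reveals its weights only while it is active. A well-conditioned covariance does not guarantee this, because the trajectory may spend nearly all of its time in one half-space. Near the origin, however, the noise can push the state in any direction. We therefore ask how often a stable system must return there. The answer does not depend on the form of the dynamics.

\begin{assumption}\label{ass:stable}
The trajectory satisfies $x_{t+1}=f(x_t)+\veps_t$, with $x_0=0$ and independent $\veps_t\sim\cN(0,I_d)$. The map $f$ is measurable, and $\nrm{f(x)}_K^2\le\rho\nrm{x}_K^2$ for all $x$, where $K\succeq I$ and $\tr(K)\le\kappa d$.
\end{assumption}

This is the stability notion in Definition~2 of \citet{foster}, and $K$ need not be diagonal. Condition \eqref{eq:certificate} implies it for $f=\sigma\circ\Theta$, since $\nrm{\sigma(y)}_K\le\nrm{y}_K$ for diagonal $K$. Define
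\[
D=\frac d2\bigg[\log(2+4\kappa)+\sum_{j\ge1}\log\Big(1+\frac{\kappa\rho^{j/2}}{j}\Big)\bigg].
\]

\begin{theorem}[Return estimate]\label{thm:return}
Let Assumption~\ref{ass:stable} hold and let $\nu=\cN(0,\frac12I_d)$. For all $t,k\ge0$ and every Borel set $A$,
\begin{equation}\label{eq:minorization}
\bbP(x_{t+k+1}\in A\mid\cF_t)\ge\exp\big(-D-\rho^{k/2}\nrm{x_t}_K^2\big)\,\nu(A).
\end{equation}
Moreover, $D\le4d\Phi$ and $D\le\frac{\kappa d}{2}\big(\log\frac1\gamma+3\big)$.
\end{theorem}

A typical state can have squared norm of order $R_{K,\rho}$, so a return in one step can have probability $e^{-\Omega(R_{K,\rho})}$. A return spread over many steps is far more likely. The proof accounts for all such returns by following $\E\exp(-\lambda\nrm{x_t}_K^2/2)$ backward in time, with $\lambda$ decreasing at each step.

\subsection{Lower isometry for the ReLU}

Fix a $1/4$-net $\cW$ of the unit sphere with $|\cW|\le9^d$. For $w\in\cW$, let $\cB_w$ be the ball with center $4\sqrt d\,w$ and radius $\sqrt d$. These balls detect every change in the weights of a unit.

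\begin{lemma}\label{lem:balls}
For all $u,v\in\R^d$ there is $w\in\cW$ such that $\big(\sigma(\tri{u,x})-\sigma(\tri{v,x})\big)^2\ge\frac d6\nrm{u-v}^2$ for all $x\in\cB_w$.
\end{lemma}

\begin{proof}
We may assume that $u\ne v$ and $\nrm u\ge\nrm v$. Then $\tri{u,u-v}\ge0$ and $\nrm u\ge\nrm{u-v}/2$. The unit vector $w_0$ that bisects $u$ and $u-v$ makes an angle of at most $\pi/4$ with each. Choose $w\in\cW$ within $1/4$ of $w_0$. Every $x\in\cB_w$ lies within $2\sqrt d$ of $4\sqrt d\,w_0$, so both $\tri{u,x}$ and $\tri{u-v,x}$ are at least $(\sqrt2-1)\sqrt d\nrm{u-v}$. The difference $\sigma(\tri{u,x})-\sigma(\tri{v,x})$ is the smaller of these two numbers.
\end{proof}

Theorem~\ref{thm:return} implies that every ball is visited often. Set
\[
B=16\kappa d/\gamma^2,\qquad L=1+\lceil2\gamma^{-1}\log(2B)\rceil,\qquad p=e^{-D-20d}.
\]

\begin{proposition}\label{prop:visits}
Let Assumption~\ref{ass:stable} hold, let $\delta\in(0,1)$, and suppose $np\ge L\log(4\cdot9^d/\delta)$. With probability at least $1-\delta/2$, we have $\sum_{t=1}^n\nrm{x_t}_K^2\le nB$, and each $\cB_w$ contains at least $np$ of the states $x_1,\dots,x_n$.
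\end{proposition}

\section{Sample complexity of parameter recovery}\label{sec:learning}

We first turn Proposition~\ref{prop:visits} into recovery guarantees, and then show that no estimator does substantially better.

\subsection{Algorithm and guarantees}

Algorithm~\ref{alg:glmtron} runs GLMtron on a set $S$ of time steps. Option~I keeps the same number of visits to each ball, which gives the sharper exponent. Option~II keeps all the data. It is the algorithm of \citet{foster} with a data-dependent step size and no projection, and it does not need to know $\kappa$ or $\rho$.

\begin{algorithm}[h]
\caption{GLMtron on selected time steps}\label{alg:glmtron}
\begin{algorithmic}[1]
\State \textbf{input}: trajectory $x_1,\dots,x_{n+1}$, number of iterations $m$.
\State Option I: $S=\bigcup_{w\in\cW}\{\text{the first $\lceil np\rceil$ times $t\le n$ with $x_t\in\cB_w$}\}$. Option II: $S=\{1,\dots,n\}$.
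\State Set $\Theta^{(0)}=0$ and $\beta=\sum_{t\in S}\nrm{x_t}^2$. If $\beta=0$, return $0$.
\For{$j=0,\dots,m-1$}
\State $\Theta^{(j+1)}=\Theta^{(j)}-\beta^{-1}\sum_{t\in S}\big(\sigma(\Theta^{(j)}x_t)-x_{t+1}\big)x_t^\top$.
\EndFor
\State \textbf{return} $\widehat\Theta=\Theta^{(m)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $f=\sigma\circ\Ts$ satisfy Assumption~\ref{ass:stable}, and let $\Delta,\delta\in(0,1/2]$. Algorithm~\ref{alg:glmtron} satisfies $\nrm{\widehat\Theta-\Ts}_F\le\Delta$ with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item \textbf{Option I}, with $n\ge e^{D+Cd}(L+\Delta^{-2})\log(1/\delta)$ and $m\ge e^{Cd}\log(\kappa/\Delta)$.
\item \textbf{Option II}, with $n\ge e^{Cd\Phi}\Delta^{-2}\log(1/\delta)$ and $m\ge e^{Cd\Phi}\log(1/\Delta)$.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

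Let $\cC(d,\kappa,\rho)$ be the set of $d\times d$ matrices that have a diagonal certificate $(K,\rho)$ with $\tr(K)\le\kappa d$. Our main result matches Theorem~\ref{thm:upper} on this class.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge5$, $\kappa\ge1$ and $\rho\in[1/2,1)$. Suppose that $\Delta\le c$ if $\kappa\gamma\ge1/2$, and that $\Delta\le c\sqrt\gamma$ otherwise. Then
\[
\ns\big(\cC(d,\kappa,\rho),\Delta\big)\ge c\,\Delta^{-2}e^{cd\Phi}.
\]
\end{theorem}

Now let $\cC(d,R)$ be the set of matrices that have some diagonal certificate with $R_{K,\rho}\le R$.

\begin{corollary}[Dependence on the effective radius]\label{cor:radius}
For all $d\ge5$, $R\ge2d$ and $\Delta\le c$,
\[
c\,\Delta^{-2}e^{c\sqrt{dR}}\;\le\;\ns\big(\cC(d,R),\Delta\big)\;\le\;\Delta^{-2}e^{C\sqrt{dR}} .
\]
\end{corollary}

\begin{proof}
Take $\kappa=\tr(K)/d$. Lemma~\ref{lem:Phi} in Appendix~\ref{app:basic} gives $d\Phi\le4d\sqrt{\kappa/\gamma}=4\sqrt{dR_{K,\rho}}$. Since Option~II does not use the certificate, Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $\kappa=\sqrt{R/(2d)}$ and $\gamma=1/(2\kappa)$.
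\end{proof}

When the trace is fixed, we can nearly identify the constant in the exponent.

\begin{theorem}[Degree of the polynomial]\label{thm:degree}
Fix $d\ge4$ and $T\ge d$. As $\gamma\to0$, uniformly over $0<\Delta\le\sqrt\gamma/9$,
\[
(1/\gamma)^{T/2-1-o(1)}\;\le\;\Delta^2\cdot\ns\big(\cC(d,T/d,1-\gamma),\Delta\big)\;\le\;(1/\gamma)^{T/2+o(1)} .
\]
\end{theorem}

The hard systems consist of independent small blocks that together inhibit one silent unit. We describe the two kinds of block informally here, and analyze them in Appendix~\ref{app:learning}.

\paragraph{The rectifier block ($\kappa\gamma\gtrsim1$).}
This refines \eqref{eq:example}. A noise coordinate $y$ of weight $\kappa$ can drive an accumulator at rate about $\sqrt{\kappa\gamma}\,|y|$ without violating \eqref{eq:certificate}. Emptying the accumulator takes about $\gamma^{-1}\log(e\kappa\gamma)$ steps. Keeping the drive small costs about $\log(e\kappa\gamma)$ in log-probability at each step, and the product of the two is $\Phi$.

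\paragraph{The wedge block ($\kappa\gamma\ll1$).}
Here a constant drive would cost only about $\kappa$, so it would miss the logarithm in \eqref{eq:Phi}. We instead use three units to produce a random walk reflected in a thin planar wedge. The noise has variance about $\kappa$ across the wedge and about $1$ along it. The walls diverge, so each reflection pushes the walk outward. The distance $r$ from the apex then has drift about $\kappa/(2r)$, like a Bessel process of dimension $\kappa+1$. Each halving of $r$ costs order $\kappa$, and about $\log(1/(\kappa\gamma))$ halvings are needed.

\paragraph{Detailed comparison with related work.}
\citet[Theorem~4]{jain} work with $\nrm{\Ts}_{\mathrm{op}}\le1/2$, where $R_{K,\rho}=O(d)$. This corresponds to constant $\kappa$ and $\gamma$ in Theorem~\ref{thm:lower}, and their bound does not grow as $\rho\to1$ or as $\tr(K)$ increases. On the upper side, Theorem~\ref{thm:upper} replaces the exponent $8\rho R_{K,\rho}$ of \citet{foster} by $O(d\Phi)=O(\sqrt{dR_{K,\rho}})$. It also removes their logarithms in $n$ and allows non-diagonal $K$. Their bound is still the better one when $\rho R_{K,\rho}\ll d$, which can happen only for $\rho$ near zero.

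\section{Discussion}

For ReLU systems, a quadratic Lyapunov function determines the worst-case cost of identification through the probability of returning to the origin. The general estimate \eqref{eq:minorization} uses nothing about the link, yet ReLU systems with diagonal certificates match it up to constants in the exponent.

Some gaps remain. We have not identified the constant in front of $\sqrt{dR}$, and the two degrees in Theorem~\ref{thm:degree} differ by one. For $\kappa\gamma<1/2$, Theorem~\ref{thm:lower} covers only errors $\Delta\lesssim\sqrt\gamma$; Proposition~\ref{prop:example} and Corollary~\ref{cor:radius} have no such restriction. Finally, all of our results assume Gaussian noise and a learner who cannot apply control inputs.

\appendix

\section{Basic technical results}\label{app:basic}

\begin{lemma}\label{lem:Phi}
We have $\max\{1,\log\frac1\gamma,\frac12\log(6\kappa)\}\le\Phi\le4\sqrt{\kappa/\gamma}$.
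\end{lemma}

\begin{proof}
Note that $\log(6x)\le2x$ for $x\ge1$. If $s\le1$, then $\Phi\ge\kappa$ and $\log\frac1\gamma=\log\kappa+\log\frac1s\le\Phi$. If $s\ge1$, then $\Phi\ge1/\gamma$ and $\log(6\kappa)\le2/\gamma+\log s\le2\Phi$. The ratio $\Phi/\sqrt{\kappa/\gamma}$ equals $\sqrt s\log(e/s)\le2e^{-1/2}$ in the first case, and $\log^2(es)/\sqrt s\le16e^{-3/2}$ in the second.
\end{proof}

\begin{lemma}[Herbst's argument]\label{lem:herbst}
Let $Z$ be a standard Gaussian vector and let $h$ be $1$-Lipschitz. For all $\lambda>0$,
\[
\E e^{-\lambda h(Z)^2/2}\le\exp\Big(-\frac{\lambda}{2(1+\lambda)}\E h(Z)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi(\lambda)$ be the logarithm of the left side. The Gaussian logarithmic Sobolev inequality \citep{ledoux} states that $\E[\phi^2\log\phi^2]-\E[\phi^2]\log\E[\phi^2]\le2\E\nrm{\nabla\phi}^2$. For $\phi=e^{-\lambda h^2/4}$ it gives $\lambda\psi'-\psi\le-\lambda^2\psi'$. Hence $(1+\lambda)\psi(\lambda)/\lambda$ is nonincreasing. Its limit at $0$ is $-\E h(Z)^2/2$.
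\end{proof}

\begin{lemma}[Silent unit]\label{lem:silent}
Let the last row of $\Theta_0$ be zero, let $\nrm v\ge1$, and suppose $\Theta_\theta=\Theta_0-\theta e_dv^\top\in\cC$ for $0\le\theta\le\theta_0$. Define $J_t=\E\sigma(-\tri{v,x_t})^2$, with the trajectory generated by $\Theta_0$. If $\sum_{t=1}^nJ_t\le a+nq$ for all $n$, then
\[
\ns(\cC,\Delta)\ge\frac1{18q\Delta^2}\qquad\text{for all }\Delta\le\min\{\theta_0/3,\,(18a)^{-1/2}\}.
\]
\end{lemma}

\begin{proof}
The matrices $\Theta_0$ and $\Theta_{3\Delta}$ are at distance at least $3\Delta$. If an estimator succeeds on both, their trajectory laws have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback--Leibler divergence is then at least $1/2$. By the chain rule, this divergence equals $\frac{9\Delta^2}2\sum_{t=1}^nJ_t$. So $9\Delta^2(a+nq)\ge1$, while $9\Delta^2a\le1/2$.
\end{proof}

We will also use $\sigma(u)^2\le e^u$, and the following consequence of Young's inequality and $\gamma\le1/2$:
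\begin{equation}\label{eq:young}
(\rho r+h)^2\le\Big(1+\frac\gamma2\Big)\rho^2r^2+\Big(1+\frac2\gamma\Big)h^2\le\rho r^2-\frac\gamma4r^2+\frac5{2\gamma}h^2 .
\end{equation}

\section{Proofs from Section~\ref{sec:intro}}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The norm bound is immediate. Let $K=\diag(48/\gamma^2,24/\gamma^2,4/\gamma,1)$. By \eqref{eq:young},
\[
\nrm{\Theta_\theta x}_K^2\le\frac{24}{\gamma^2}y^2+\frac{10}{\gamma^2}h^2+\frac{4\rho}\gamma r^2\le\rho\nrm x_K^2 .
\]
We apply Lemma~\ref{lem:silent} with $v=e_3$. Let $G_t=\sum_{k=0}^{t-3}\rho^k$, so that $G_t\ge\frac12\min\{t-2,1/\gamma\}$. Unrolling the recursion for $r_t$ and using $\sigma(u)\ge u$ gives
\[
r_t\ge\sum_{k=0}^{t-3}\rho^k\sigma(y_{t-2-k})+Z_t .
\]
Here $y_1,y_2,\dots$ are independent standard Gaussians, and $Z_t$ is a centered Gaussian, independent of them, with variance at most $2(G_t+2)$. For $0\le u\le1/3$ we have $\E e^{-u\sigma(y_1)}\le1-u/3+u^2/4\le e^{-u/4}$. Therefore
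\[
J_t\le256\E e^{-r_t/16}\le256\exp\Big(-\frac{G_t}{64}+\frac{G_t+2}{256}\Big)\le512\,e^{-G_t/100}.
\]
It follows that $\sum_{t=1}^nJ_t\le C+Cne^{-1/(200\gamma)}$, as required.
\end{proof}

\section{Proofs from Section~\ref{sec:recurrence}}

\subsection{Proof of Theorem~\ref{thm:return}}

For $\mu\in\R^d$, $\lambda>0$ and $\veps\sim\cN(0,I)$, Gaussian integration gives
\begin{align*}
\E e^{-\lambda\nrm{\mu+\veps}_K^2/2}
&=\det(I+\lambda K)^{-1/2}\exp\Big(-\frac\lambda2\mu^\top K(I+\lambda K)^{-1}\mu\Big)\\
&\ge(1+\lambda\kappa)^{-d/2}\exp\Big(-\frac{\lambda}{2(1+\lambda)}\nrm\mu_K^2\Big).
\end{align*}
The inequality uses AM--GM for the determinant and $K\succeq I$ for the exponent. Define $\lambda_0=2$ and $\lambda_{j+1}=\rho\lambda_j/(1+\lambda_j)$. Applying this bound and Assumption~\ref{ass:stable} $k$ times yields
\begin{equation}\label{eq:laplace}
\E\big[e^{-\nrm{x_{t+k}}_K^2}\mid\cF_t\big]\ge e^{-\lambda_k\nrm{x_t}_K^2/2}\prod_{j<k}(1+\kappa\lambda_j)^{-d/2}.
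\end{equation}
Since $1/\lambda_{j+1}=(1/\lambda_j+1)/\rho$, we have $1/\lambda_j\ge\sum_{i=1}^j\rho^{-i}\ge j\rho^{-j/2}$ for $j\ge1$, again by AM--GM. In particular, $\lambda_k/2\le\rho^{k/2}$ for all $k\ge0$.

Given $x_{t+k}=x$, the density of the next state at $z$ is
\[
(2\pi)^{-d/2}e^{-\nrm{z-f(x)}^2/2}\ge2^{-d/2}e^{-\nrm x_K^2}\cdot\pi^{-d/2}e^{-\nrm z^2}.
\]
The last factor is the density of $\nu$. Together with \eqref{eq:laplace}, this proves \eqref{eq:minorization}.

It remains to bound $D$. Let $a_j=\log(1+\kappa\rho^{j/2}/j)$. Then $\sum_ja_j\le-\kappa\log(1-\sqrt\rho)\le\kappa\log(2/\gamma)$, and $\log(2+4\kappa)\le2\kappa$. This gives the second bound on $D$. For the first, Lemma~\ref{lem:Phi} gives $\log(2+4\kappa)\le2\Phi$, so it suffices to show $\sum_ja_j\le6\Phi$. If $s\le1$, split the sum at $\kappa$ and at $1/\gamma$:
\[
\sum_ja_j\le\int_0^\kappa\log\Big(1+\frac\kappa x\Big)dx+\kappa\Big(1+\log\frac1s\Big)+s\sum_{j\ge1}e^{-\gamma j/2}\le2\kappa+\Phi+2\kappa\le5\Phi .
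\]
If $s\ge1$, split it at $1/\gamma$ and use $\log(1+e^u)\le\sigma(u)+e^{-|u|}$:
\[
\sum_ja_j\le\int_0^{1/\gamma}\log\frac{2\kappa}x\,dx+\frac2\gamma\int_0^\infty\log(1+se^{-u})\,du\le\frac{\log(2es)+\log^2s+4}\gamma\le6\Phi .
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:visits}}

We have $\nrm{x_{t+1}}_K\le\sqrt\rho\nrm{x_t}_K+\nrm{\veps_t}_K$ and $1-\sqrt\rho\ge\gamma/2$. The triangle inequality in $\ell_2$ therefore gives
\[
\sum_{t=1}^n\nrm{x_t}_K^2\le\frac4{\gamma^2}\sum_{t=0}^{n-1}\nrm{\veps_t}_K^2 .
\]
By convexity, $\E\exp(\nrm{\veps_t}_K^2/(4\tr K))\le\E e^{Z^2/4}=\sqrt2$, where $Z\sim\cN(0,1)$. Hence the event $\Omega=\{\sum_{t=1}^n\nrm{x_t}_K^2\le nB\}$ fails with probability at most $(\sqrt2/e)^n\le\delta/4$.

Fix $w\in\cW$. For $L\le t\le n$, let $I_t$ be the indicator of $\{x_t\in\cB_w\}$ and let $q_t=\E[I_t\mid\cF_{t-L}]$. By symmetry of the centered ball and Markov's inequality,
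\[
\nu(\cB_w)\ge e^{-16d}\,\nu\{z:\nrm z^2\le d\}\ge e^{-16d}/2 .
\]
Also $\rho^{(L-1)/2}\le1/(2B)$ and $n\ge2L$. On $\Omega$, Theorem~\ref{thm:return} and Jensen's inequality give
\[
\sum_{t=L}^nq_t\ge\frac{e^{-D-16d}}2\sum_{t=L}^n\exp\Big(-\frac{\nrm{x_{t-L}}_K^2}{2B}\Big)\ge\frac n{4e}\,e^{-D-16d}\ge4np .
\]
Next, $\E[e^{-I_t}\mid\cF_{t-L}]\le e^{-q_t/2}$. So $\E\exp(\sum_t(q_t/2-I_t))\le1$ when $t$ runs over one residue class modulo $L$. By H\"older's inequality, $\E\exp(\frac1L\sum_{t=L}^n(q_t/2-I_t))\le1$. Thus, except with probability $9^{-d}\delta/4$,
\[
\sum_{t=L}^nI_t\ge\frac12\sum_{t=L}^nq_t-L\log(4\cdot9^d/\delta).
\]
On $\Omega$ the right side is at least $np$. A union bound over $w$ finishes the proof.\qed

\section{Proofs from Section~\ref{sec:learning}}\label{app:learning}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:Phi} and Theorem~\ref{thm:return}, each of $B$, $L$ and $1/p$ is at most $e^{Cd\Phi}$. So Proposition~\ref{prop:visits} applies in both cases, and we work on its event. Let $k=\lceil np\rceil$ and $\alpha=kd/6$. The set $S$ contains at least $k$ visits to each ball. Applying Lemma~\ref{lem:balls} to each row gives
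\[
\cE(\Theta):=\sum_{t\in S}\nrm{\sigma(\Theta x_t)-\sigma(\Ts x_t)}^2\ge\alpha\nrm{\Theta-\Ts}_F^2\qquad\text{for all }\Theta .
\]
Moreover $\beta\le\bar\beta$, where $\bar\beta=25d\cdot9^dk$ for Option~I and $\bar\beta=nB$ for Option~II.

Write the sum in the update as $H(\Theta)-\Xi$, where
\[
H(\Theta)=\sum_{t\in S}\big(\sigma(\Theta x_t)-\sigma(\Ts x_t)\big)x_t^\top,\qquad\Xi=\sum_{t\in S}\veps_tx_t^\top .
\]
Since $\sigma$ is nondecreasing and $1$-Lipschitz, $\tri{H(\Theta),\Theta-\Ts}\ge\cE(\Theta)$. By Cauchy--Schwarz, $\nrm{H(\Theta)}_F^2\le\beta\cE(\Theta)$. Therefore
\[
\nrm{\Theta-\Ts-H(\Theta)/\beta}_F^2\le\nrm{\Theta-\Ts}_F^2-\cE(\Theta)/\beta\le(1-\alpha/\beta)\nrm{\Theta-\Ts}_F^2 .
\]
Each iteration thus multiplies the error by at most $1-\alpha/(2\beta)$ and adds at most $\nrm\Xi_F/\beta$. The initial error satisfies $\nrm{\Ts}_F^2=2\E\nrm{\sigma(\Ts\veps_0)}^2\le2\kappa d$. We conclude that
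\begin{equation}\label{eq:error}
\nrm{\widehat\Theta-\Ts}_F\le\sqrt{2\kappa d}\,e^{-m\alpha/(2\bar\beta)}+2\nrm\Xi_F/\alpha .
\end{equation}

The event $\{t\in S\}$ is in $\cF_t$. So for every real $\lambda$, the variable $\exp(\lambda\Xi_{ij}-\frac{\lambda^2}2\sum_{t\in S}x_{t,j}^2)$ has mean one. This gives $\bbP(|\Xi_{ij}|\ge u,\ \beta\le\bar\beta)\le2e^{-u^2/(2\bar\beta)}$. Outside a further event of probability $\delta/2$, the square of the last term in \eqref{eq:error} is then at most $288\,\bar\beta k^{-2}\log(4d^2/\delta)$.

For Option~I we have $\bar\beta/k^2\le25d\cdot9^d/(np)$ and $\bar\beta/\alpha=150\cdot9^d$. For Option~II we have $\bar\beta/k^2\le B/(np^2)$ and $\bar\beta/\alpha\le6B/p$. In each case, the stated bounds on $n$ and $m$ make both terms of \eqref{eq:error} at most $\Delta/2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Assembling a hard system from blocks}

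\begin{definition}
A \emph{block with slack $\theta_0$} is a triple $(A,K,v)$ in which $K\succeq I$ is diagonal, $v\ge0$, $1\le\nrm v\le2$, and
\[
A^\top KA+\theta_0^2vv^\top\preceq\rho K .
\]
Its \emph{transform} is $\Lambda_t(\lambda)=\E e^{-\lambda\tri{v,x_t}}$, where $x_t$ follows \eqref{eq:system} with matrix $A$.
\end{definition}

\begin{lemma}\label{lem:assemble}
Take $m$ blocks $(A_j,K_j,v_j)$ with slack $\theta_0$, transforms $\Lambda^j_t$, and total dimension at most $d-1$. Pad to dimension $d$ by setting
\[
\Theta_0=\diag(A_1,\dots,A_m,0),\quad K=\diag(K_1,\dots,K_m,I),\quad v=(v_1,\dots,v_m,0)/\sqrt m .
\]
Then $\nrm v\ge1$, and $(K,\rho)$ is a diagonal certificate for $\Theta_\theta=\Theta_0-\theta e_dv^\top$ whenever $0\le\theta\le\theta_0$. For all $\lambda>0$, the quantity $J_t$ of Lemma~\ref{lem:silent} satisfies
\[
J_t\le\min\Big\{2,\ \lambda^{-2}\prod_{j=1}^m\Lambda_t^j(\lambda)\Big\}.
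\]
\end{lemma}

\begin{proof}
Let $x^j$ be the part of $x$ in block $j$. The certificate follows from $\nrm{\Theta_\theta x}_K^2=\nrm{\Theta_0x}_K^2+\theta^2\tri{v,x}^2$ and $\tri{v,x}^2\le\sum_j\tri{v_j,x^j}^2$. Since $v\ge0$, we have $\tri{v,x_t}\ge\tri{v,\veps_{t-1}}$, so $J_t\le\nrm v^2/2\le2$. For the other bound, apply $\sigma(u)^2\le e^u$ with $u=-\lambda\sqrt m\tri{v,x_t}$, and use that the blocks evolve independently.
\end{proof}

\subsubsection{Part I: The rectifier block}

In this part $s\ge1/2$. Use coordinates $x=(y,h^+,h^-,r)$, write $h=h^++h^-$, and set
\[
Ax=\Big(0,\ \frac{\sqrt\kappa}2y,\ -\frac{\sqrt\kappa}2y,\ \rho r+\frac{\sqrt\gamma}4h\Big),\qquad K=\diag(\kappa,1,1,1),\qquad v=(0,1,1,\sqrt\gamma).
\]
The weights of $v$ on $h^\pm$ keep the last unit silent early on, while $r$ is still growing. This is a block with slack $1/5$. Indeed, by \eqref{eq:young},
\[
\nrm{Ax}_K^2+\frac{\tri{v,x}^2}{25}\le\frac\kappa2y^2+\Big(\rho-\frac\gamma4+\frac{2\gamma}{25}\Big)r^2+\Big(\frac5{32}+\frac2{25}\Big)h^2\le\frac\kappa2y^2+\rho r^2+\frac{h^2}4\le\rho\nrm x_K^2 .
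\]

\begin{lemma}\label{lem:rectifier}
Let $\ell=\log(2es)\ge1$, $k_0=\lceil\ell/(8\gamma)\rceil$ and $c_0=1/5120$. Then $\sum_{t=2}^{k_0+2}\Lambda_t(1)\le C$, and
\[
\Lambda_t(c_0\ell/\sqrt\gamma)\le e^{-c\ell^2/\gamma}\qquad\text{for all }t\ge k_0+2 .
\]
\end{lemma}

\begin{proof}
The variables $y_1,y_2,\dots$ are independent standard Gaussians. For $t\ge1$, $h_t$ equals $\frac{\sqrt\kappa}2|y_{t-1}|$ plus independent $\cN(0,2)$ noise. Unrolling the recursion for $r_t$ with $\sigma(u)\ge u$ gives, for $t\ge2$,
\[
\tri{v,x_t}\ge\frac{\sqrt\kappa}2|y_{t-1}|+\frac{\gamma\sqrt\kappa}8\sum_{k=0}^{t-3}\rho^k|y_{t-2-k}|+Z_t .
\]
Here $Z_t$ is a centered Gaussian, independent of the $y_i$, with variance at most $2+\gamma/8+1\le4$. The density of $|y_1|$ is at most $1$, so $\E e^{-u|y_1|}\le(1-e^{-u})/u\le(1+u/2)^{-1}$ for $u>0$. Hence
\[
\Lambda_t(\lambda)\le e^{2\lambda^2}\Big(1+\frac{\lambda\sqrt\kappa}4\Big)^{-1}\prod_{k=0}^{t-3}\Big(1+\frac{\lambda\gamma\sqrt\kappa\,\rho^k}{16}\Big)^{-1}.
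\]
For $k<k_0$ we have $\rho^k\ge e^{-2\gamma k}\ge e^{-\ell/4}$. Since $\gamma\sqrt\kappa=\sqrt{\gamma/(2e)}\,e^{\ell/2}$, this implies $\gamma\sqrt\kappa\,\rho^k/16\ge\sqrt\gamma\,e^{\ell/4}/40$.

Taking $\lambda=1$ gives
\[
\sum_{t=2}^{k_0+2}\Lambda_t(1)\le\frac{4e^2}{\sqrt\kappa}\sum_{j\ge0}\Big(1+\frac{\sqrt\gamma}{40}\Big)^{-j}\le\frac{164e^2}{\sqrt s}\le C .
\]
Now take $\lambda=c_0\ell/\sqrt\gamma$ and $t\ge k_0+2$. By concavity and $\ell\ge1$,
\[
\log\Big(1+\frac{c_0\ell e^{\ell/4}}{40}\Big)\ge\frac{c_0}{40}\log(1+e^{\ell/4})\ge\frac{c_0\ell}{160}.
\]
Keeping the first $k_0$ factors of the product, we get $\log\Lambda_t(\lambda)\le(2c_0^2-c_0/1280)\ell^2/\gamma=-2c_0^2\ell^2/\gamma$.
\end{proof}

Apply Lemma~\ref{lem:assemble} to $m=\lfloor(d-1)/4\rfloor\ge d/8$ copies of this block. Every entry of the certificate is at most $\kappa$, so $\Theta_\theta\in\cC(d,\kappa,\rho)$ for $\theta\le1/5$. We have $J_1\le2$. For $2\le t\le k_0+2$, use $J_t\le\min\{2,\Lambda_t(1)^m\}\le2\Lambda_t(1)$. For later $t$, use $\lambda=c_0\ell/\sqrt\gamma\ge c_0$. This yields
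\[
\sum_{t=1}^nJ_t\le C+Cn\,e^{-cd\ell^2/\gamma}.
\]
Since $\ell^2/\gamma\ge\Phi/2$ for $s\ge1/2$, Lemma~\ref{lem:silent} proves Theorem~\ref{thm:lower} in this range.

\subsubsection{Random walks reflected in a cone}

Fix $\eta\in(0,1/2]$. Let $G$ be a matrix with orthonormal columns and rows $g_i$, and let $K\succeq I$ be diagonal. Define
\[
\Sigma=G^\top KG,\qquad\Gamma=\{z:Gz\ge0\},\qquad F(z)=G^\top\sigma(Gz)=z+\sum_i\sigma(-\tri{g_i,z})\,g_i .
\]
The map $F$ is $1$-Lipschitz and fixes each point of the cone $\Gamma$. Also,
\begin{equation}\label{eq:dual}
\tri{u,F(z)}=\tri{Gu,\sigma(Gz)}\ge0\qquad\text{for all }u\in\Gamma\text{ and all }z .
\end{equation}
We call $(G,K)$ \emph{$\eta$-admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] $\Gamma=\{z:\tri{w,z}\ge\nrm z\cos\alpha\}$ for a unit vector $w$ and an angle $\alpha\in(0,\pi/4]$.
\item[(A2)] For every $z$ there is an index $i$ with $\nrm{g_i}\,\sigma(-\tri{g_i,z})\ge\frac\eta2\dist(z,\Gamma)$.
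\item[(A3)] $u^\top\Sigma u\le(1+\eta)\nrm u^2$ for all $u\in\Gamma$.
\end{enumerate}
By (A1), $\Gamma$ contains the ball of radius $\sin\alpha$ around $w$. In particular, $\tri{w,g_i}\ge\nrm{g_i}\sin\alpha$.

We want a radius whose square gains nearly $\tr\Sigma$ at each step, although the radius itself fluctuates only on the unit scale. Set
\[
H=\frac{\sqrt{2\tr\Sigma}}\eta,\qquad r_0=\frac{2H}{\sin\alpha},\qquad M=(1-\eta)I+\eta ww^\top,
\]
and define
\begin{equation}\label{eq:N}
N(z)=\max\big\{\tri{Mu,z+r_0w}:\ u\in\Gamma,\ \nrm u_M\le1\big\}.
\end{equation}
The function $N$ is nonnegative and convex, so $N^2$ is convex. Every $u$ in \eqref{eq:N} satisfies
\begin{equation}\label{eq:Mu}
Mu\in\Gamma,\qquad\nrm{Mu}\le1,\qquad\tri{Mu,g_i}\ge\eta\tri{w,u}\nrm{g_i}\sin\alpha\ge0 ,
\end{equation}
because $Mu=(1-\eta)u+\eta\tri{w,u}w$ and $M^2\preceq M$. The last inequality shows that $N(F(z))\ge N(z)$.

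\begin{lemma}[Reverse Lyapunov inequality]\label{lem:reverse}
Let $(G,K)$ be $\eta$-admissible and let $\xi\sim\cN(0,\Sigma)$. For all $z$,
\[
\E N(F(z)+\xi)^2\ge N(z)^2+(1-\eta)^2\tr\Sigma .
\]
\end{lemma}

\begin{proof}
Let $\mu=F(z)$. Near the cone the gain comes from the noise, and far from the cone it comes from the reflection.

\emph{Case 1: $\dist(z,\Gamma)\le H$.} Then $\dist(\mu,\Gamma)\le H$. The ball of radius $2H$ around $r_0w$ lies in $\Gamma$, so $\mu\pm\xi+r_0w\in\Gamma$ whenever $\nrm\xi\le H$. For such $\xi$, Cauchy--Schwarz shows that $N(\mu\pm\xi)=\nrm{\mu\pm\xi+r_0w}_M$. The quantity
\[
\tfrac12N(\mu+\xi)^2+\tfrac12N(\mu-\xi)^2-N(\mu)^2
\]
therefore equals $\nrm\xi_M^2\ge(1-\eta)\nrm\xi^2$ when $\nrm\xi\le H$. It is nonnegative for all $\xi$ by convexity. Finally,
\[
\E\big[\nrm\xi^2\mathbf 1\{\nrm\xi>H\}\big]\le\frac{\E\nrm\xi^4}{H^2}\le\frac{3(\tr\Sigma)^2}{H^2}\le\eta\tr\Sigma .
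\]
The claim follows from the symmetry of $\xi$ and $N(\mu)\ge N(z)$.

\emph{Case 2: $\dist(z,\Gamma)>H$.} By Jensen's inequality it suffices to show $N(\mu)^2-N(z)^2\ge\tr\Sigma$. Taking $u=w$ in \eqref{eq:N} and using \eqref{eq:dual} gives $N(\mu)\ge r_0$. This suffices if $N(z)=0$. Otherwise, a maximizer $u$ for $N(z)$ has $\nrm u\ge\nrm u_M=1$, so $\tri{w,u}\ge1/2$. By \eqref{eq:Mu} and (A2),
\[
N(\mu)-N(z)\ge\sum_i\sigma(-\tri{g_i,z})\tri{Mu,g_i}\ge\frac{\eta^2H\sin\alpha}4 .
\]
Multiplying by $N(\mu)+N(z)\ge r_0$ gives $N(\mu)^2-N(z)^2\ge\eta^2H^2/2=\tr\Sigma$.
\end{proof}

\begin{lemma}[Cone blocks]\label{lem:cone}
Let $(G,K)$ be $\eta$-admissible and let $\gamma\le1/4$. Define
\[
\omega=\sqrt{1-2\gamma},\qquad A=\omega K^{-1/2}GG^\top K^{1/2},\qquad v=K^{1/2}Gw,\qquad b=\frac{(1-\eta)^2}{1+\eta}\tr\Sigma .
\]
Then $(A,K,v)$ is a block with slack $\sqrt\gamma$, and for all $t\ge1+1/\gamma$,
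\[
\Lambda_t(4)\le e^{12+2r_0}\big(e^3(b+2)\gamma\big)^{b/2}.
\]
\end{lemma}

\begin{proof}
We have $A^\top KA\preceq(1-2\gamma)K$ and $vv^\top\preceq K$. Also $v\ge0$ and $\nrm v^2=w^\top\Sigma w\in[1,3/2]$. So the triple is a block with slack $\sqrt\gamma$.

Let $z_t=G^\top K^{1/2}x_t$. The ReLU commutes with positive diagonal matrices, so
\[
z_{t+1}=F(\omega z_t)+\xi_t,\qquad\tri{v,x_t}=\tri{w,z_t},
\]
with independent $\xi_t\sim\cN(0,\Sigma)$. Put $U=N^2/(1+\eta)$. Since $\tri{Mu,w}\ge0$ in \eqref{eq:N}, we have $N(\omega z)\ge\omega N(z)$. Lemma~\ref{lem:reverse} then gives $\E[U(z_{t+1})\mid z_t]\ge\omega^2U(z_t)+b$. By \eqref{eq:Mu} and (A3), the map $Z\mapsto U(\mu+\Sigma^{1/2}Z)^{1/2}$ is $1$-Lipschitz for every $\mu$. So Lemma~\ref{lem:herbst} yields
\[
\E\big[e^{-\lambda U(z_{t+1})/2}\mid z_t\big]\le\exp\Big(-\frac{\lambda}{2(1+\lambda)}\big(\omega^2U(z_t)+b\big)\Big).
\]
Fix $y>0$ and iterate this bound with $\lambda_0=1/y$ and $\lambda_{j+1}=\omega^2\lambda_j/(1+\lambda_j)$. We obtain
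\[
\E e^{-U(z_t)/(2y)}\le\exp\Big(-\frac b2\sum_{j<t}\frac{\lambda_j}{1+\lambda_j}\Big).
\]
By induction $1/\lambda_j\le\omega^{-2j}(y+j)$, and hence
\[
\frac{\lambda_j}{1+\lambda_j}\ge\frac{(1-2\gamma)^j}{y+j+1}\ge\frac1{y+j+1}-2\gamma .
\]
For $t\ge1/\gamma$, the first $\lceil1/\gamma\rceil$ terms sum to at least $\log\frac1{\gamma(1+y)}-3$, and the others are positive. Thus $\E e^{-U(z_t)/(2y)}\le(e^3\gamma(1+y))^{b/2}$ for every $y>0$.

Now average over $y=Z^2$, with $Z\sim\cN(0,1)$ independent of the trajectory. We use the standard identity $\E e^{-x^2/(2Z^2)}=e^{-|x|}$ and the bound $\E(1+Z^2)^{b/2}\le(b+2)^{b/2}$. The latter follows from Jensen's inequality for $b\le2$, and from Minkowski's inequality and $\E|Z|^b\le b^{b/2}$ for $b\ge2$. The result is
\begin{equation}\label{eq:sqrtU}
\E e^{-\sqrt{U(z_t)}}\le\big(e^3(b+2)\gamma\big)^{b/2}\qquad\text{for }t\ge1/\gamma .
\end{equation}

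It remains to pass from $U$ to $\tri{w,\cdot}$. The cone is symmetric about its axis, so $2w-u'\in\Gamma$ for every $u'\in\Gamma$ with $\nrm{u'}\le1$. Taking $u'=Mu$ and using \eqref{eq:dual} gives $N(F(z))\le2\tri{w,F(z)}+r_0$. Consequently,
\[
4\tri{w,F(\omega z_t)}\ge2\omega N(z_t)-2r_0\ge\sqrt{U(z_t)}-2r_0 .
\]
Since $\E e^{-4\tri{w,\xi_t}}\le e^{12}$, the bound \eqref{eq:sqrtU} gives the claim for $\Lambda_{t+1}(4)$.
\end{proof}

\subsubsection{Part II: The wedge block}

\begin{lemma}\label{lem:wedge}
For $\kappa\ge1$ and $\eta\in(0,1/2]$, there is $G\in\R^{3\times2}$ such that $(G,\diag(1,\kappa,1))$ is $\eta$-admissible, with
\[
(1-\eta)(\kappa+1)\le\tr\Sigma\le\kappa+1\qquad\text{and}\qquad r_0\le12\kappa\eta^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi=\arctan(\eta/\sqrt\kappa)$ and
\[
G=\begin{pmatrix}\cos\psi&\sqrt\eta\sin\psi\\0&\sqrt{1-\eta}\\\sin\psi&-\sqrt\eta\cos\psi\end{pmatrix}.
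\]
The columns are orthonormal, and
\[
\Sigma=\diag\big(1,\,1+(1-\eta)(\kappa-1)\big),\qquad\Gamma=\big\{u:0\le u_2\le\sqrt{\eta/\kappa}\;u_1\big\}.
\]
So (A1) holds with $\tan2\alpha=\sqrt{\eta/\kappa}$, and $\sin\alpha\ge\frac13\sqrt{\eta/\kappa}$. This gives the bounds on $\tr\Sigma$ and $r_0$. For $u\in\Gamma$ we have $u^\top\Sigma u\le\nrm u^2+\kappa u_2^2\le(1+\eta)\nrm u^2$, which is (A3).

To check (A2), let $z\notin\Gamma$ and let $a$ be the unit vector pointing from $z$ to its projection on $\Gamma$. Then $a$ lies in the dual cone of $\Gamma$, and $\tri{a,z}=-\dist(z,\Gamma)$. The dual cone is the planar sector between $g_2$ and $g_3$, and it contains $g_1$. Hence $a=c_1g_1/\nrm{g_1}+c_jg_j/\nrm{g_j}$ for some $j\in\{2,3\}$ and $c_1,c_j\ge0$. Since $\tri{g_1,g_2}\ge0$ and $\tri{g_1,g_3}\ge0$, both coefficients are at most $1$. So some $i\in\{1,j\}$ has $-\tri{g_i,z}\ge\nrm{g_i}\dist(z,\Gamma)/2$. Every row has $\nrm{g_i}^2\ge\eta$, and (A2) follows.
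\end{proof}

We now prove Theorem~\ref{thm:lower} for $s<1/2$. Take the wedge with $\eta=1/2$, for which $\kappa/12\le b\le\kappa/3$ and $r_0\le C\kappa$. By Lemma~\ref{lem:cone}, there is an absolute constant $s_0\le1/4$ such that for $s\le s_0$ and $t\ge1+1/\gamma$,
\[
\Lambda_t(4)\le(Cs)^{b/2}\le(s/e)^{\kappa/48}=e^{-\Phi/48}.
\]
Apply Lemma~\ref{lem:assemble} to $\lfloor(d-1)/3\rfloor\ge d/8$ copies of this block. The resulting matrices lie in $\cC(d,\kappa,\rho)$ for $\theta\le\sqrt\gamma$. Using $J_t\le2$ for $t<1+1/\gamma$, we get
\[
\sum_{t=1}^nJ_t\le4/\gamma+ne^{-cd\Phi}.
\]
Lemma~\ref{lem:silent} gives the claimed bound for all $\Delta\le\sqrt\gamma/9$.

If $s_0<s<1/2$, then $\cC(d,\kappa,\rho)$ contains $\cC(d,\kappa,1-\frac1{2\kappa})$. Part~I gives the lower bound $c\Delta^{-2}e^{cd\kappa}$ for the smaller class. This suffices because $\Phi\le\kappa\log(e/s_0)$.\qed

\subsection{Proof of Theorem~\ref{thm:degree}}

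For the upper bound, use Option~I of Theorem~\ref{thm:upper} with $\kappa=T/d$ and $\delta=1/4$. Theorem~\ref{thm:return} gives $e^D\le(e^3/\gamma)^{T/2}$. For fixed $d$ and $T$, we also have $\Delta^2L=O(\log(1/\gamma))$.

For the lower bound, fix $\eta\in(0,1/2]$ and let $\gamma\le1/4$. The scalar pair $G=K=1$ is $\eta$-admissible, with $\Gamma=[0,\infty)$, $w=1$, $\alpha=\pi/4$ and $\tr\Sigma=1$. Apply Lemma~\ref{lem:assemble} to $d-4$ of the corresponding scalar blocks and one wedge block, taking $T-d+1$ in place of $\kappa$ in Lemma~\ref{lem:wedge}. Including the silent unit, the system has dimension $d$, and its certificate has trace $T$. The exponents $b/2$ of the blocks sum to at least
\[
\tau_\eta=\frac{(1-\eta)^3}{1+\eta}\cdot\frac{(T-d+2)+(d-4)}2=\frac{(1-\eta)^3}{1+\eta}\Big(\frac T2-1\Big).
\]
Lemmas~\ref{lem:assemble} and~\ref{lem:cone} give $\sum_{t=1}^nJ_t\le4/\gamma+n\,C_{\eta,d,T}\,\gamma^{\tau_\eta}$, where $C_{\eta,d,T}$ does not depend on $\gamma$. By Lemma~\ref{lem:silent},
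\[
\Delta^2\cdot\ns\big(\cC(d,T/d,1-\gamma),\Delta\big)\ge\frac{\gamma^{-\tau_\eta}}{18\,C_{\eta,d,T}}\qquad\text{for all }\Delta\le\sqrt\gamma/9 .
\]
Since $\tau_\eta\to T/2-1$ as $\eta\to0$, the theorem follows.\qed

\end{document}
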